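# Asymmetric compressive learning of Gaussian mixtures: exact exponents in dataset size and sketch size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric compressive learning (ACL) summarizes $n$ samples by averaging $m$ cheap periodic features, such as square waves. It then fits a model as if these features were complex exponentials. The known guarantee pays for this mismatch with an additive error that decays with $m$ but not with $n$. Its tightness was left open.

We show that, for Gaussian mixtures and suitably tuned frequencies, the excess risk is $n^{-(1-\alpha)}m^{-\alpha}$ up to logarithms, with $\alpha=\min(1,\rho^2/\kappa^2)$. Here $\rho$ bounds the ratio of the standard deviations in the model, and $\kappa$ is the first spurious harmonic of the waveform. In the worst case, no frequencies of subpolynomial norm improve these exponents. For a known common covariance, the rate is $n^{-8/9}m^{-1/9}$ with one-bit features and $n^{-3/4}m^{-1/4}$ with modulo features. A sketch of fixed size is thus consistent, but the parametric rate requires a sketch almost as large as the dataset.

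**Index Terms:** Compressive statistical learning, quantization, Gaussian mixtures, lower bounds.

## I. Introduction

*Compressive learning* (CL) replaces a dataset $\mathcal X=\{x_i\}_{i=1}^n\subset\mathbb R^d$ by a *sketch*, the average of $m$ random Fourier features $\exp(\mathrm i(\omega_j^\top x+\xi_j))$. A model is then fitted to the sketch alone [3], [5]. When the features are computed by low-power sensors, the exponential is inconvenient. Schellekens and Jacques [1], [2] therefore replace it by another periodic function $f$ during sketching, while keeping the exponential during learning. Their two examples are a square wave $q$ and a sawtooth $\mathrm{mod}$. The random dithers $\xi_j$ cancel the mismatch on average.

For this *asymmetric* scheme, they prove an excess risk bound [1, Cor. 1]. In a well-specified Gaussian mixture model (GMM) that satisfies a lower restricted isometry property, it has the order
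$$n^{-1/2}+(\log m/m)^{1/4}.$$
This suggests that quantization sets an error floor which only a larger sketch can lower. The waveform affects only the constants. The conclusion of [1] leaves open how tight the bound is.

Both suggestions turn out to be misleading when the frequencies may be tuned. Suppose that the standard deviations of the mixture components lie in $[1,\rho]$, and that all frequencies have norm about $r$. Let $\kappa$ be the lowest order of a harmonic of $f$ other than the fundamental. Three quantities compete:

- the widest component contributes a signal of size $e^{-\rho^2r^2/2}$;
- the narrowest component leaks a bias of size $e^{-\kappa^2r^2/2}$, which the dithers divide by $\sqrt m$;
- the sampling error is $n^{-1/2}$.

Balancing them suggests the excess risk
$$\varepsilon_{n,m}:=\frac1{n^{1-\alpha}\,m^{\alpha}},\qquad \alpha:=\min\Big(1,\frac{\rho^2}{\kappa^2}\Big).\tag{1}$$
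We prove that these are the correct exponents. Table I gives the main cases.

| Features | $\kappa$ | Excess risk for $\rho=1$ | Worst-case consistency at fixed $m$ |
|---|---|---|---|
| Modulo | $2$ | $n^{-3/4}m^{-1/4}$ | iff $\rho<2$ |
| One-bit | $3$ | $n^{-8/9}m^{-1/9}$ | iff $\rho<3$ |
| Exponential | $\infty$ | $n^{-1}$ | always |

*Table I: Rates up to logarithms, for fixed dimension and number of components.*

*Remark:* We use the curvature of the log-likelihood, so our excess risk is the square of a parameter error. That part of the gain over [1] is routine. The new feature is the product form of (1).

**Contributions:** Sec. II states the problem. Sec. III bounds the sketch error in terms of the damped harmonics. Sec. IV shows that $p+1$ high frequencies stably identify a mixture with $p$ parameters, including unknown covariances. Together they give the upper bound (1) (Thm. 1).

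Sec. V proves lower bounds for $q$ and $\mathrm{mod}$. Thm. 2 matches (1) for all $m\le n$ and all frequencies of norm $n^{o(1)}$. It covers the whole known-covariance model, and an explicit submodel when $\rho>1$. Thm. 3 shows that, at fixed $m$, the exponent is also optimal when every parameter is unknown. Sec. VI draws consequences for the design of sketches.

## II. Background and problem statement

**Notations and definitions:** The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices). For $u,v\in\mathbb C^m$, we set $\langle u,v\rangle_m=\frac1m\sum_j\Re(\bar u_jv_j)$, with associated norm $\|\cdot\|_m$. In these expressions, a function of $\omega$ stands for its values at $\omega_1,\dots,\omega_m$.

The constants $c,C>0$ may change from line to line. They depend only on $f$ and on the model constants introduced next, unless stated otherwise.

### A. Gaussian mixture modeling

Fix integers $K,d\ge1$ and reals $\rho\ge1$, $R\ge1$, $0<\Delta\le\frac1{4K}$ and $0<w_{\min}\le\frac1{20K}$. Let $\Theta_\rho$ be the set of parameters $\theta=(w_k,\mu_k,\Gamma_k)_{k=1}^K$ with $\sum_kw_k=1$ and
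$$w_k\ge w_{\min},\quad\|\mu_k\|\le R,\quad I\preceq\Gamma_k\preceq\rho^2I,\quad\|(\mu_k,\Gamma_k)-(\mu_{k'},\Gamma_{k'})\|\ge\Delta\ \ (k\ne k').$$
Since $\Delta$ may be arbitrarily small, the components may overlap heavily. The set $\Theta_1$ is the model with known common covariance. We count $p:=K(d+1)(d+2)/2$ parameters, and write $\operatorname{dist}(\theta,\theta')$ for the Euclidean distance minimized over relabelings of the components.

The mixture $\mathcal P_\theta=\sum_kw_k\mathcal N(\mu_k,\Gamma_k)$ has characteristic function
$$\phi_\theta=\sum_ke^{Q_k},\qquad Q_k=\log w_k+E_k,\qquad E_k(\omega)=\mathrm i\mu_k^\top\omega-\tfrac12\omega^\top\Gamma_k\omega.$$
We identify $E_k$ with $(\mu_k,\Gamma_k)$ and $Q_k$ with $(\log w_k,\mu_k,\Gamma_k)$, which defines their norms.

A task is a closed set $\Theta\subset\Theta_\rho$. The samples are i.i.d. from $\mathcal P_{\theta^*}$ for some $\theta^*\in\Theta$, and $\phi^*:=\phi_{\theta^*}$. For the negative log-likelihood, the excess risk is
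$$\mathcal E(\theta)=\mathrm{KL}(\mathcal P_{\theta^*}\|\mathcal P_\theta).$$

### B. Asymmetric compressive learning

Let $f:\mathbb R\to\mathbb C$ be bounded, measurable and $2\pi$-periodic. Its Fourier coefficients $F_\ell$ satisfy $F_0=0$ and $F_1\ne0$. Define
$$\kappa:=\min\{|\ell|:\ell\ne1,\ F_\ell\ne0\}.$$
The maps $q$ and $\mathrm{mod}$ of [1] have $\kappa=3$ and $\kappa=2$, respectively (App. A).

The dithers $\xi_j$ are i.i.d. uniform on $[0,2\pi)$. The dithers, the frequencies $\Omega=(\omega_j)_{j\le m}$ and the data are independent. ACL matches the sketch built from $f/F_1$ to the Fourier sketch of $\mathcal P_\theta$ in Euclidean norm. After multiplying coordinate $j$ by $e^{-\mathrm i\xi_j}$, this program reads
$$\widehat\theta\in\arg\min_{\theta\in\Theta}\|y-\phi_\theta\|_m,\qquad y_j:=\frac{e^{-\mathrm i\xi_j}}{nF_1}\sum_{i=1}^nf(\omega_j^\top x_i+\xi_j).\tag{2}$$
We write $e_j:=y_j-\phi^*(\omega_j)$ for the sketch error.

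**Previous work:** The guarantee of [1] rests on a Limited Projected Distortion (LPD) property, derived from [6]. The LPD is uniform over datasets, so it must cover point masses, whose harmonics are not damped. The harmonic expansion of the sketch already appears in [2], for a fixed frequency distribution. The isometry results for GMMs in [4], [7] assume a known common covariance and use Gaussian kernels. They do not apply to our frequencies.

We borrow several ideas. Treating a nonlinearity as noise underlies the generalized Lasso [8]. Expressing quantization bias through the characteristic function is classical [9]. Jin and Cai [10] use frequencies of order $\sqrt{\log n}$ to isolate a Gaussian component. Lemma 2 follows the algebraic method of Belkin and Sinha [11], and Prop. 2 is a quantitative form of the dimension count in [12]. To our knowledge, neither the rate (1) nor its lower bounds were known.

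## III. A harmonic guarantee for ACL

We first isolate the part of the error that persists when $n\to\infty$.

**Lemma 1** (Harmonic bias). *Given $\Omega$, the variables $b_j:=\mathbb E[e_j\mid\Omega,\xi]$ are independent and centered, and $|b_j|\le Ce^{-\kappa^2\|\omega_j\|^2/2}$.*

*Proof.* The variable $b_j$ depends only on $\xi_j$, and the definition of $F_1$ shows that it is centered. For $\|\omega_j\|\le1$, the bound holds because $f$ is bounded. Otherwise, $\omega_j^\top x$ has a smooth density modulo $2\pi$, and Parseval's identity gives
$$b_j=\sum_{\ell\ne1}\frac{F_\ell}{F_1}\,\phi^*(\ell\omega_j)\,e^{\mathrm i(\ell-1)\xi_j}.\tag{3}$$
Now sum $|\phi^*(\ell\omega_j)|\le e^{-\ell^2\|\omega_j\|^2/2}$ over $|\ell|\ge\kappa$. ∎

**Proposition 1** (Sketch error). *Assume that $\|\omega_j\|\ge r\ge1$ for all $j$, and let $T\ge\max(2,\log n)$. With probability at least $1-2/T$, every solution of (2) satisfies*
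$$\|\phi_{\widehat\theta}-\phi^*\|_m\le C\lambda,\qquad\lambda:=\sqrt T\big(n^{-1/2}+m^{-1/2}e^{-\kappa^2r^2/2}\big).$$

*Proof.* Write $g_\theta=\phi_\theta-\phi^*$. Comparing the costs of $\widehat\theta$ and $\theta^*$ gives
$$\|g_{\widehat\theta}\|_m^2\le2\langle e-b,g_{\widehat\theta}\rangle_m+2\langle b,g_{\widehat\theta}\rangle_m.$$
Since $\mathbb E\|e-b\|_m^2\le C/n$, we have $\|e-b\|_m\le C\sqrt{T/n}$ with probability at least $1-1/T$.

Take a $1/n$-net of $\Theta$ of size at most $e^{CT}$. By Lemma 1, Hoeffding's inequality and a union bound, $\langle b,g_\theta\rangle_m\le C\lambda\|g_\theta\|_m$ on the whole net, with probability at least $1-1/T$. The map $\theta\mapsto\phi_\theta(\omega)$ is $C$-Lipschitz uniformly in $\omega$. Extending the bound to $\Theta$ thus adds at most $C(\lambda+1)/n\le C\lambda^2$. Hence $\|g_{\widehat\theta}\|_m^2\le C\lambda\|g_{\widehat\theta}\|_m+C\lambda^2$, and the claim follows. ∎

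## IV. Proving stability at high frequencies

It remains to convert the sketch error into a parameter error. We may lose the attenuation $e^{\rho^2r^2/2}$ and powers of $r$, but any further factor $e^{cr^2}$ would change the exponents. This needs care, because a narrow component is exponentially stronger than a wide one at these frequencies.

### A. Ruling out cancellations

Fix $\theta^*\in\Theta_\rho$. In Lemma 2 and in the proof of Prop. 2, the weights of $\theta$ may be arbitrary in $[w_{\min},2]$.

We *pair* a component of $\theta$ with a component of $\theta^*$ if their polynomials $E$ are within distance $\Delta/3$. By separation, each component has at most one partner. We relabel so that partners share an index. A component of either mixture without a partner is called *single*.

For a pair, let $\epsilon_k=\|Q_k-Q_k^*\|$. Define $g=\phi_\theta-\phi^*$ and its natural scale
$$S(\omega):=\sum_{\text{pairs}}\epsilon_k\big(|e^{Q_k(\omega)}|+|e^{Q_k^*(\omega)}|\big)+\sum_{\text{singles }Q}|e^{Q(\omega)}|.$$
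The distance $\operatorname{dist}(\theta,\theta^*)$ is bounded, and it is at most $C\sum_k\epsilon_k$ when there are no singles. Therefore
$$S(\omega)\ge c\,e^{-\rho^2\|\omega\|^2/2}\operatorname{dist}(\theta,\theta^*).\tag{4}$$

**Lemma 2** (A derivative is large). *There is an integer $N$, depending only on the model constants, such that for $r\ge1$ and $\|\omega\|\le2r$,*
$$\max_{|\beta|\le N}|\partial^\beta g(\omega)|\ge c\,r^{-C}S(\omega).$$

*Proof.* For a polynomial $E$ without constant term, let $E^\omega(v)=E(\omega+v)-E(\omega)$. The map $E\mapsto E^\omega$ is linear and injective. For a pair, write $E_k=E_k^*+s_kD_k$ with $\|D_k\|=1$ and $0\le s_k\le\Delta/3$. We attach to this pair two functions of $v$,
$$\psi_{k,0}=e^{(E_k^*)^\omega},\qquad\psi_{k,1}=\psi_{k,0}\,\frac{e^{s_kD_k^\omega}-1}{s_k},$$
where $\psi_{k,1}=\psi_{k,0}D_k^\omega$ if $s_k=0$. To a single we attach $e^{E^\omega}$.

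These functions are linearly independent. This follows from the classical fact that exponentials of polynomials with nonconstant pairwise differences are independent over the polynomials.

Fix one of the finitely many pairing patterns. The exponents and the $(s_k,D_k)$ then range over a compact semialgebraic set. (For compactness, we allow singles at distance exactly $\Delta/3$, which preserves independence.) Form the infinite matrix whose columns list the derivatives of our functions at $v=0$. Its entries are polynomials in these parameters and in $\omega$, and it has full column rank.

By Hilbert's basis theorem, finitely many of its maximal minors generate the ideal of all of them. Hence, for some $N$, the rows of order at most $N$ have full column rank for all admissible parameters and all $\omega$. Minimize the least singular value of this finite matrix over the parameters and over $\|\omega\|\le2r$. The result is a positive, nonincreasing, semialgebraic function of $r$. Semialgebraic functions of one variable grow at most polynomially [13, Sec. 2.6]. Applied to the reciprocal, this shows that the minimum is at least $cr^{-C}$.

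It remains to bound from below the coefficients of $g(\omega+\cdot)$ in this basis. A single has coefficient $\pm e^{Q(\omega)}$. For a pair, let $M=|e^{Q_k(\omega)}|$ and $M^*=|e^{Q_k^*(\omega)}|$. Its coefficients are $e^{Q_k(\omega)}-e^{Q_k^*(\omega)}$ and $s_ke^{Q_k(\omega)}$, so it suffices to show that
$$|M-M^*|+s_kM\ge c\,r^{-2}\epsilon_k(M+M^*).$$
If $M/M^*\notin[\frac12,2]$, this holds because $\epsilon_k\le C$. Otherwise, it follows from
$$|M-M^*|\ge cM|\log(M/M^*)|,\qquad\epsilon_k\le|\log(M/M^*)|+Cr^2s_k.\qquad∎$$

**Lemma 3** (Risk and distance). *For $\theta,\theta^*\in\Theta_\rho$,*
$$c\operatorname{dist}(\theta,\theta^*)^2\le\mathcal E(\theta)\le C\operatorname{dist}(\theta,\theta^*)^2.$$

*Proof.* Relabel $\theta$ optimally. Along the segment from $\theta^*$ to $\theta$, the second parameter derivatives of the log-density are bounded by $C(1+\|x\|^4)$. Moreover, $\mathcal E$ and its derivative vanish at $\theta^*$. This gives the upper bound.

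For the lower bound, $|\partial^\beta g(0)|$ is a difference of moments. By Cauchy–Schwarz, it is at most $C$ times the Hellinger distance, hence at most $C\sqrt{\mathcal E(\theta)}$. Now apply Lemma 2 and (4) at $\omega=0$. ∎

### B. From derivatives to random frequencies

For $r\ge1$, let $\Lambda_r$ be the law of a frequency with uniform direction and an independent norm, uniform on $[r,r+1/r]$. Its support satisfies $r^2\le\|\omega\|^2\le r^2+3$, and its density is at most $Cr$.

**Proposition 2** (High-frequency stability). *Fix $\theta^*\in\Theta_\rho$. Let $m\ge p+1$, $T\ge\max(2,r)$ and $\omega_j\sim_{\rm i.i.d.}\Lambda_r$. With probability at least $1-2/T$, all $\theta\in\Theta_\rho$ satisfy*
$$\operatorname{dist}(\theta,\theta^*)\le T^Ce^{\rho^2r^2/2}\big(\|\phi_\theta-\phi^*\|_m+e^{-T}\big).\tag{5}$$

*Proof.* It suffices to treat $m=p+1$ with failure probability $1/T$. Indeed, for larger $m$, form $\lfloor m/(p+1)\rfloor$ disjoint blocks. By Markov's inequality, at least half of them succeed with probability at least $1-2/T$, and this implies (5).

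If a pair has $\epsilon_k<e^{-T}$, we add $2e^{-T}$ to $\log w_k$. This changes $g$ and the distance by at most $Ce^{-T}$. We may therefore assume that all $\epsilon_k\ge e^{-T}$. Set $G_\beta=\partial^\beta g/S$.

*Step 1: a net.* Write $Q_k=Q_k^*+\epsilon_kU_k$ with $\|U_k\|=1$. We describe a paired component of $\theta$ by the coordinates $(\log\epsilon_k,U_k)$, with $-T\le\log\epsilon_k\le C$, and a single component by $Q_k$. For each pairing pattern, these coordinates have an $\eta$-net of size at most $T^C\eta^{-p}$, for any $\eta\le1$.

We have
$$e^{Q_k}-e^{Q_k^*}=\epsilon_kU_k\int_0^1e^{Q_k^*+s\epsilon_kU_k}\,\mathrm ds,$$
and the integrand has modulus at most $|e^{Q_k}|+|e^{Q_k^*}|$. Differentiating this identity and the definition of $S$ shows the following, for $\omega\in[-2r,2r]^d$ and $|\beta|\le N+1$. First, $|G_\beta|\le T^C$. Second, $G_\beta$ and $\log S$ are $T^C$-Lipschitz, both in $\omega$ and in the coordinates above.

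*Step 2: a small-ball bound.* Fix $\theta$, and let $\beta'$ be obtained from $\beta$ by one more derivative, with $|\beta'|\le N$. We claim that, for $0<\eta'<\eta\le1$,
$$\mathbb P_{\omega\sim\Lambda_r}\big[|G_\beta(\omega)|\le2\eta',\ |G_{\beta'}(\omega)|\ge\eta/2\big]\le T^C\eta'/\eta^2.\tag{6}$$
Consider a line in the direction of the extra derivative. Cut its intersection with $[-2r,2r]^d$ into at most $T^C/\eta$ intervals, short enough for the following to hold by Step 1. If an interval contains a point $\omega_0$ of the event, then on that interval $S\le2S(\omega_0)$, and $\partial^{\beta'}g$ varies by at most $\eta S(\omega_0)/4$.

On such an interval, $\partial^\beta g$ moves at speed at least $\eta S(\omega_0)/4$ along a fixed direction of $\mathbb C$. The event therefore occupies length at most $32\eta'/\eta$ there. Summing over the intervals and integrating over the lines gives (6).

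*Step 3: finding a gap.* Let $\eta_0=T^{-C_0}$ and $\eta_{l+1}=\eta_l^{2p+3}$. For $C_0$ large, Lemma 2 gives $\max_{|\beta|\le N}|G_\beta(\omega_j)|\ge\eta_0$ for every $j$. Let $L$ be a constant larger than the number of couples $(\beta,j)$ with $|\beta|\le N$ and $j\le p+1$.

Suppose that some $\theta$ has $|G_0(\omega_j)|\le\eta_L$ for all $j$. One of the intervals $(\eta_{l+1},\eta_l)$, $0\le l<L$, contains none of the numbers $|G_\beta(\omega_j)|$. For each $j$, walk from the multi-index $0$ to a maximizing one, adding one derivative at a time. This gives consecutive indices with
$$|G_\beta(\omega_j)|\le\eta_{l+1},\qquad|G_{\beta'}(\omega_j)|\ge\eta_l.$$

Now move $\theta$ to a net of resolution $T^{-C}\eta_{l+1}$. For this net point, every $\omega_j$ lies in one of the events (6), with $(\eta',\eta)=(\eta_{l+1},\eta_l)$. By independence and a union bound, this has probability at most
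$$T^C\eta_{l+1}^{-p}\big(T^C\eta_{l+1}/\eta_l^2\big)^{p+1}=T^{C'}\eta_l,$$
where $C'$ does not depend on $C_0$. For $C_0$ large, the sum over $l<L$ is at most $1/T$.

Outside this event, every $\theta$ has a frequency with $|g(\omega_j)|\ge\eta_LS(\omega_j)$. Since $\eta_L=T^{-C}$, the bound (4) completes the proof. ∎

### C. The ACL guarantee

**Theorem 1** (Upper bound). *Let $\Theta\subset\Theta_\rho$ be closed, $\theta^*\in\Theta$ and $p+1\le m\le n$. Draw $\omega_j\sim_{\rm i.i.d.}\Lambda_r$ with*
$$r^2=1+\kappa^{-2}\log(n/m)\ \text{ if }\rho<\kappa,\qquad r=1\ \text{ otherwise}.$$
*For any $T\ge\max(2,\log n)$, with probability at least $1-4/T$, every solution of (2) satisfies*
$$\mathcal E(\widehat\theta)\le T^C\,n^{-(1-\alpha)}m^{-\alpha}.$$

*Proof.* We have $T\ge r$ and $e^{-T}\le1/n$. Props. 1 and 2 and Lemma 3 give
$$\mathcal E(\widehat\theta)\le T^Ce^{\rho^2r^2}\big(n^{-1}+m^{-1}e^{-\kappa^2r^2}\big).$$
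It remains to substitute $r$. ∎

No isometry hypothesis is left to check, and $f$ need not be mean Lipschitz as in [1]. The proof also covers $f=\exp(\mathrm i\,\cdot)$, with $b=0$ and $\alpha=0$.

## V. Lower bounds for quantized and modulo sketches

Throughout this section, $f\in\{q,\mathrm{mod}\}$ and $m\le n$. The signal and noise levels at frequency $\omega_j$ are
$$a_j:=e^{-\rho^2\|\omega_j\|^2/2},\qquad\sigma_j^2:=e^{-\kappa^2\|\omega_j\|^2}+1/n.$$
A sum of two positive numbers dominates any of their weighted geometric means. Hence
$$a_j\le n^{(1-\alpha)/2}\sigma_j.\tag{7}$$

### A. The noise cannot be projected away

For $u\in\mathbb C^m$, define
$$Z_u=\sum_j\Re(\bar u_je_j),\qquad\chi_u(x)=\sum_j\Re(\bar u_je^{\mathrm i\omega_j^\top x}),\qquad\|u\|_\sigma^2=\sum_j|u_j|^2\sigma_j^2,$$
and let $V(u)=\|u\|_\sigma^2+\frac1n\operatorname{Var}\chi_u(x)$, where $x\sim\mathcal P_{\theta^*}$.

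**Lemma 4** (Anti-concentration). *Fix $\Omega$ with $\|\omega_j\|\le B$. Assume that $w_1^*\ge0.9$, $\Gamma_1^*\preceq(1+B^{-2})I$, and $\Gamma_k^*\succeq\Gamma_1^*$ for all $k$. Then $\mathbb E|e_j|^2\le C\sigma_j^2$, and every fixed $u$ satisfies*
$$\mathbb P\big[Z_u^2\ge cV(u)\big]\ge c.$$

*Proof.* The first claim follows from Lemma 1. Let $\phi_n$ be the empirical characteristic function, and set
$$h_j:=y_j-\phi_n(\omega_j)=\sum_{\ell\ne1}\frac{F_\ell}{F_1}\phi_n(\ell\omega_j)e^{\mathrm i(\ell-1)\xi_j},$$
where the series converges in $L^2(\mathrm d\xi_j)$. Then
$$Z_u=W+\sum_jW_j,\qquad W=\frac1n\sum_i\chi_u(x_i)-\mathbb E\chi_u,\qquad W_j=\Re(\bar u_jh_j).$$
Given the data, the $W_j$ are independent and centered. Thus $\mathbb EZ_u^2=\frac1n\operatorname{Var}\chi_u+\sum_j\mathbb EW_j^2$.

*Second moment.* The coefficient of $e^{\mathrm i(\ell-1)\xi_j}$ in $2W_j$ is
$$\bar u_j\frac{F_\ell}{F_1}\phi_n(\ell\omega_j)+u_j\,\overline{\frac{F_{2-\ell}}{F_1}\phi_n((2-\ell)\omega_j)}.\tag{8}$$
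Let $\tau(\omega)^2:=\mathbb E|\phi_n(\omega)|^2=\frac1n+(1-\frac1n)|\phi^*(\omega)|^2$. Our assumptions give
$$0.8\le|\phi^*(\omega)|\,e^{\omega^\top\Gamma_1^*\omega/2}\le1.$$
It follows that $\tau(\kappa\omega_j)\ge c\sigma_j$ and $\tau(5\omega_j)\le\frac54\tau(3\omega_j)$.

For $\mathrm{mod}$, take $\ell=2$. The second term of (8) then vanishes. For $q$, take $\ell=-3$. The $L^2$ norm of (8) is then at least
$$|u_j|\big(\tfrac13\tau(3\omega_j)-\tfrac15\tau(5\omega_j)\big)\ge\tfrac1{12}|u_j|\tau(3\omega_j).$$
In both cases, Bessel's inequality gives $\mathbb EW_j^2\ge c|u_j|^2\sigma_j^2$. Hence $\mathbb EZ_u^2\ge cV(u)$.

*Fourth moment.* Given $\xi_j$, the variable $h_j$ is an average of $n$ bounded i.i.d. terms with mean $b_j$. So $\mathbb E|h_j|^4\le C\sigma_j^4$. Conditional independence and Cauchy–Schwarz then give
$$\mathbb E\Big(\sum_jW_j\Big)^4\le3\Big(\sum_j(\mathbb EW_j^4)^{1/2}\Big)^2\le CV(u)^2.$$
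Since $m\le n$, we also have $\|\chi_u\|_\infty^2\le m\sum_j|u_j|^2\le n^2V(u)$. Therefore
$$\mathbb EW^4\le3n^{-2}(\operatorname{Var}\chi_u)^2+4n^{-3}\|\chi_u\|_\infty^2\operatorname{Var}\chi_u\le7V(u)^2.$$
The Paley–Zygmund inequality, applied to $Z_u^2$, concludes the proof. ∎

### B. Optimality for every sketch size

We define a reference mixture $\theta^\circ$. Its means are $\mu_k=(\frac{k-1}{2K},0,\dots,0)$. Its covariances are $\Gamma_1=I$ and $\Gamma_k=\rho^2I$ for $k\ge2$. Its first weight is $0.9$ and the others are equal (with $w_1=1$ if $K=1$).

For $\rho=1$, let $\Theta^\circ=\Theta_1$. For $\rho>1$, we require $K\ge2$. We then let $\Theta^\circ$ be the subset of $\Theta_\rho$ where $w_1$, $\mu_1$ and all covariances are those of $\theta^\circ$.

**Theorem 2** (Matching lower bound). *Let $\Theta=\Theta^\circ$ and $\theta^*=\theta^\circ$. Let $\Omega\ne0$ be any frequency matrix with $\|\omega_j\|\le B$, where $B\ge2$. With probability at least $c$, every solution of (2) satisfies*
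$$\mathcal E(\widehat\theta)\ge c\,B^{-4d-4}\,n^{-(1-\alpha)}m^{-\alpha}.$$

*Proof.* Let $\delta=\operatorname{dist}(\widehat\theta,\theta^*)$. By Lemma 3, we must bound $\delta^2$ from below, and we may assume that $\delta$ is less than a small constant.

*Step 1: stationarity.* After relabeling, no constraint on $\widehat\mu_K$ is active. The gradient of the squared cost in $\widehat\mu_K$ therefore vanishes:
$$\sum_j\omega_ja_j\,\Im\big[(y_j-\phi_{\widehat\theta}(\omega_j))e^{-\mathrm i\omega_j^\top\widehat\mu_K}\big]=0.$$
All free components have covariance $\rho^2I$, and their total weight is fixed. Hence $|\phi_{\widehat\theta}(\omega_j)-\phi^*(\omega_j)|\le C\delta\|\omega_j\|a_j$. Define
$$Z=\sum_j\omega_ja_j\Im\big[e_je^{-\mathrm i\omega_j^\top\mu_K^*}\big],\quad H=\sum_j\|\omega_j\|^2a_j^2,\quad Y=\sum_j\|\omega_j\|^2a_j|e_j|.$$
The stationarity condition implies
$$\|Z\|\le\delta\,(CH+Y).\tag{9}$$

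*Step 2: the size of $Z$.* Each of the $d$ coordinates of $Z$ has the form $Z_u$. The corresponding functions $\chi_u$ are the coordinates of $\sum_j\omega_ja_j\sin(\omega_j^\top(x-\mu_K^*))$. Let $V$ be the sum of the $d$ values $V(u)$.

The variance under the mixture is at least $w_K^*$ times the variance under its last component. For $z\sim\mathcal N(0,\rho^2I)$,
$$\mathbb E\big[\sin(\omega_j^\top z)\sin(\omega_l^\top z)\big]=a_ja_l\sinh(\rho^2\omega_j^\top\omega_l).$$
Hence $V\ge V_1+cV_2/n$, where
$$V_1=\sum_j\|\omega_j\|^2a_j^2\sigma_j^2,\qquad V_2=\sum_{j,l}a_j^2a_l^2\,(\omega_j^\top\omega_l)\sinh(\rho^2\omega_j^\top\omega_l).$$
Every term of $V_2$ is nonnegative, so no arrangement of frequencies produces cancellations.

By Cauchy–Schwarz, $\mathbb EY\le CB\sqrt{mV_1}$. Apply Lemma 4 to the coordinate with the largest $V(u)$, and Markov's inequality to $Y$. With probability at least $c$, we have both $\|Z\|\ge c\sqrt V$ and $Y\le CB\sqrt{mV}$. Then (9) gives
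$$\delta^2\ge c\min\big(V/H^2,\ 1/(B^2m)\big).\tag{10}$$
Since $1/m\ge\varepsilon_{n,m}$, it remains to bound $V/H^2$.

*Step 3: a dominant cell.* Partition the ball of radius $B$ into the unit ball and at most $CB^{2d}$ further cells of diameter at most $1/B$. Some cell, with index set $J$, satisfies
$$H_J:=\sum_{j\in J}\|\omega_j\|^2a_j^2\ge cB^{-2d}H.$$
On this cell, all the values $\|\omega_j\|^2$ are within $2$ of some $s\ge0$. Thus $V_1\ge ce^{-\kappa^2s}H_J$ and $H_J\le CmB^2e^{-\rho^2s}$. Together these give
$$V_1\ge cB^{-2}H_J^2\,e^{(\rho^2-\kappa^2)s}/m.$$

We also claim that $V_2\ge cB^{-4}H_J^2e^{\rho^2s}$. To see this, keep only the terms with $j,l\in J$.

- For an outer cell, $\omega_j^\top\omega_l\ge\max(\frac12,s-3)$ and $\sum_{j\in J}a_j^2\ge H_J/B^2$, which proves the claim.
- For the unit ball, $s\le C$. Since $t\sinh(\rho^2t)\ge t^2$, we get $V_2\ge\|\sum_{j\in J}a_j^2\omega_j\omega_j^\top\|^2\ge H_J^2/d$.

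Gathering these bounds,
$$\frac V{H^2}\ge cB^{-4d-4}\Big(\frac{e^{(\rho^2-\kappa^2)s}}m+\frac{e^{\rho^2s}}n\Big).$$
If $\rho\ge\kappa$, the first term in the bracket is at least $1/m=\varepsilon_{n,m}$. If $\rho<\kappa$, the geometric mean of the two terms with weights $(\alpha,1-\alpha)$ is exactly $\varepsilon_{n,m}$. ∎

Random frequencies are covered by conditioning on $\Omega$. For $B=n^{o(1)}$, Thms. 1 and 2 match up to a factor $n^{o(1)}$. The restriction on $B$ can be removed at the price of a weaker dependence on $m$.

**Proposition 3** (Unrestricted frequencies). *Let $K\ge3$ and $\theta^*=\theta^\circ$. There is a closed set $\Theta\subset\Theta_\rho$ containing $\theta^*$ with the following property. For every $\Omega$, with probability at least $c$, some solution of (2) has $\mathcal E(\widehat\theta)\ge c/(m\,n^{1-\alpha})$.*

*Proof.* Let $\Theta$ be obtained from $\theta^\circ$ by moving a weight $t\in[-t_0,t_0]$ from the third component to the second, where $t_0$ is a small constant. At the sampled frequencies, $\phi_\theta=\phi^*+tv$ with $|v_j|\le2a_j$. If $v=0$, every $t$ is a solution and we are done.

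Otherwise, $\widehat t$ is the projection of $Z_u$ onto $[-t_0,t_0]$, where $u=v/\|v\|^2$. By (7),
$$1=\sum_j\Re(\bar u_jv_j)\le2\sqrt{m\,n^{1-\alpha}}\,\|u\|_\sigma.$$
Since $\Gamma_1^*=I$, Lemma 4 applies for any $B$. Lemma 3 concludes the proof. ∎

### C. Optimality when all parameters are unknown

For $\rho>1$, the examples above freeze the narrow component. If it were free, it might absorb the bias that it creates. We now exclude this possibility at fixed sketch size. **In this subsection, constants may also depend on $m$.**

**Lemma 5** (Generic stability). *Let $\mathcal K$ be a cube of side $h$ in a fixed dimension. Let $v\not\equiv0$ be a vector field on $\mathcal K$ with boundedly many entries. Suppose that each entry is a sum of boundedly many terms $z\,e^{\gamma^\top t}$, with $z,\gamma$ complex and $\|\gamma\|\le C/h$. Draw $t^*$ uniformly from the concentric cube of side $h/2$. With probability at least $\frac12$, we have $v(t^*)\ne0$ and*
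$$\|v(t)-v(t^*)\|\le Ch^{-1}\|t-t^*\|\,\|v(t^*)\|\qquad\text{for all }t\in\mathcal K.$$

The proof is in App. B.

**Theorem 3** (Full model). *Let $K\ge2$ and $1<\rho<\kappa$, and fix $m$. Let $\Theta$ be $\Theta_\rho$ or its subset with diagonal covariances. Draw the frequencies i.i.d. from any distribution $\Lambda$, possibly depending on $n$, with*
$$C_\Lambda:=\max_{\|v\|=1}\mathbb E|\omega^\top v|<\infty.$$
*There is $\theta^*\in\Theta$ such that, with probability at least $c$, some solution of (2) satisfies*
$$\mathcal E(\widehat\theta)\ge c\,(1+C_\Lambda)^{-4}\,n^{-(1-\alpha)}.$$

*Proof.* Let $B=2+2dC_\Lambda$ and $D=n^{(1-\alpha)/2}$.

*Step 1: comparable noise levels.* By Markov's inequality, $\|\omega_j\|\le B$ with probability at least $\frac12$. The range $[n^{-1/2},\sqrt2]$ of $\sigma_j$ is covered by $\lceil1/(1-\alpha)\rceil$ intervals with endpoint ratio at most $2D$. With probability at least $(2\lceil1/(1-\alpha)\rceil)^{-m}$, we thus have
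$$\max_j\|\omega_j\|\le B,\qquad\sigma_{\max}\le2D\sigma_{\min}.\tag{11}$$

*Step 2: a random instance.* As coordinates $t$, use the means, the free covariance entries, and $\log w_k$ for $k\ne2$. Choose a cube $\mathcal K$ of side $cB^{-2}$ in the interior of $\Theta$, close to $\theta^\circ$. We choose it so that the hypotheses of Lemma 4 on the mixture hold throughout $\mathcal K$, and so that $\Gamma_k\succeq(\rho^2-B^{-2})I$ for $k\ge2$. Draw $t^*$ as in Lemma 5.

It suffices to prove the claim for this random instance, conditionally on any $\Omega$ satisfying (11). Fubini's theorem then provides a fixed $\theta^*$.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. Let $A(t)=(\phi_t(\omega_j))_j$, and let $J(t)$ be its real Jacobian. Lemma 5 applies to any nonzero field whose entries are polynomials of bounded degree in the entries of $J$.

Take a solution $\widehat t$, relabeled to be nearest to $t^*$. Set $\delta=\|\widehat t-t^*\|$ and $\zeta=B^2D\delta$. By Lemma 3, we are done unless $\zeta$ is less than a small constant. We assume this, so that $\widehat t\in\mathcal K$.

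*Step 3: deficient rank.* Suppose that $J$ has full column rank nowhere on $\mathcal K$. Cramer's rule, applied to a largest minor that is not identically zero, gives a field $v\not\equiv0$ with $Jv=0$. Its nonzero entries are signed minors of $J$.

On the event of Lemma 5, $\|v(t)-v(t^*)\|\le\frac12\|v(t^*)\|$ on a ball of radius $cB^{-2}$ around $t^*$. The integral curve of $v$ from $\widehat t$ therefore reaches the boundary of this ball. Since $A$ is constant along the curve, its endpoint is also a solution. That solution has excess risk at least $cB^{-4}$.

*Step 4: full rank.* Otherwise, let $\mathbf e$ be the basis vector of the first coordinate of $\mu_2$, and set
$$u(t)=J\operatorname{adj}(J^\top J)\,\mathbf e.$$
Then $J^\top u=\det(J^\top J)\,\mathbf e$. So $u\not\equiv0$, and $u$ is orthogonal to the columns $J_1$ associated with $t_1=(\log w_1,\mu_1,\Gamma_1)$.

Write $u^*=u(t^*)$. We apply Lemma 5 with (11), then Lemma 4 and Markov's inequality. With probability at least $c$,
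$$\|u(\widehat t)-u^*\|_\sigma\le C\zeta\|u^*\|_\sigma,\qquad|Z_{u^*}|\ge c\|u^*\|_\sigma>0,\qquad|e_j|\le C\sigma_j\ \ \forall j.\tag{12}$$

We claim that, on this event,
$$A(t^*)-A(\widehat t)=J_1(\widehat t)(t_1^*-\widehat t_1)+\varrho,\qquad|\varrho_j|\le C\zeta\sigma_j.\tag{13}$$
The components $k\ge2$, including their share of the column of $\log w_1$, contribute at most $CB^2\delta a_j$ to $\varrho_j$. By (7), this is at most $C\zeta\sigma_j$.

For the first component, let $z_j=(Q_1^*-\widehat Q_1)(\omega_j)$, so that $|z_j|\le C\zeta/D\le\frac12$. Optimality gives $\|A(\widehat t)-A(t^*)\|\le2\|e\|\le C\sigma_{\max}$. Subtracting the other components, we get $|e^{\widehat Q_1(\omega_j)}z_j|\le C\sigma_{\max}$. By (11), the Taylor remainder of the first component is thus
$$\big|e^{\widehat Q_1(\omega_j)}(e^{z_j}-1-z_j)\big|\le C\sigma_{\max}\,\zeta/D\le C\zeta\sigma_j.$$
This proves (13).

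Finally, $\widehat t$ is an interior minimizer and $u(\widehat t)$ lies in the range of $J(\widehat t)$. Hence $u(\widehat t)^\top(y-A(\widehat t))=0$. By (13), this reads $u(\widehat t)^\top(e+\varrho)=0$. The first and last bounds of (12) then give $|Z_{u^*}|\le C\zeta\|u^*\|_\sigma$. For small $\zeta$, this contradicts the middle bound of (12). ∎

## VI. Consequences for the design of sketches

We call ACL *consistent* if the largest excess risk among its solutions tends to zero in probability.

**Corollary 1.** *Let $f\in\{q,\mathrm{mod}\}$.*

1. *[**Threshold**] Fix $K\ge3$ and $m\ge p+1$. Some sequence of frequency distributions makes ACL consistent on every task $\Theta\subset\Theta_\rho$ if and only if $\rho<\kappa$.*
2. *[**Parametric rate**] On $\Theta_1$, with frequencies of norm $n^{o(1)}$, ACL reaches excess risk $n^{-1+o(1)}$ with probability tending to one only if $m\ge n^{1-o(1)}$.*
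3. *[**Cost of asymmetry**] Let $\rho<\kappa$ and $m=p+1$. If learning uses the true map $f$, suitable frequencies give excess risk $(\log n)^C/n$ with probability tending to one.*

*Proof.* Item 1 combines Thm. 1 and Prop. 3. Item 2 follows from Thm. 2.

For item 3, let $b(\theta)$ be (3) with $\phi_\theta$ in place of $\phi^*$. The symmetric decoder minimizes $\|y-\phi_\theta-b(\theta)\|_m$. Let $\widetilde\theta$ be a solution, let $\delta=\operatorname{dist}(\widetilde\theta,\theta^*)$, and set $T=\log n$. Under $\Lambda_r$, differentiating (3) shows that $b$ is $Cr^2e^{-\kappa^2r^2/2}$-Lipschitz in $\theta$. As in Prop. 1, $\|e-b(\theta^*)\|_m\le C\sqrt{T/n}$ with probability at least $1-1/T$. Optimality of $\widetilde\theta$ and Prop. 2 then give
$$\delta\le T^Ce^{\rho^2r^2/2}\big(n^{-1/2}+r^2e^{-\kappa^2r^2/2}\delta\big).$$
Take $r^2=C_1\log T$ with $C_1$ large. For large $n$, the last term is absorbed into the left side, and Lemma 3 applies. ∎

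By item 3, the polynomial loss comes from the mismatched decoder. One-bit contributions themselves lose at most logarithmic factors.

The loss can also be reduced at the sensor. For any $\kappa_0\ge2$, Lyapunov's convexity theorem gives a periodic $\pm1$-valued function $s$ whose Fourier coefficients agree with those of $\cos$ for $|\ell|<\kappa_0$. Then $f(t)=s(t)+\mathrm i\,s(t-\pi/2)$ takes the same four values as $q$, but has $\kappa\ge\kappa_0$. This is the harmonic elimination used in power electronics [15]. By Thm. 1, for any $\rho$, such a waveform brings the exponent $1-\alpha$ arbitrarily close to one, with only $2p+2$ bits per sample.

## VII. Conclusion

For Gaussian mixtures, the additive mismatch term of ACL can be replaced by the product law $n^{-(1-\alpha)}m^{-\alpha}$. Its exponents are optimal in the worst case over tasks, among frequencies of subpolynomial norm. They depend on the waveform only through its first spurious harmonic. In particular, the advantage of quantized over modulo features observed in [1] becomes a difference of exponents.

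Several limits remain. The dimension and the number of components are fixed, and the power of the logarithm in Thm. 1 is large and not explicit. The model must be well specified, since high frequencies also amplify modeling errors. The lower bounds assume independent dithers. For the full model with $\rho>1$, we proved optimality only at fixed $m$, and the case of growing $m$ is open. Finally, as in [1], the guarantees concern global minimizers of a nonconvex cost, which high frequencies may make harder to find.

## Appendix A: Quantized and modulo harmonics

The quantized map is
$$q(t)=\operatorname{sign}(\cos t)+\mathrm i\operatorname{sign}(\sin t)=\frac4\pi\sum_{\ell\equiv1\ (\mathrm{mod}\ 4)}\frac{e^{\mathrm i\ell t}}\ell.$$
Hence $\kappa=3$, $F_{-3}/F_1=-\frac13$ and $F_5/F_1=\frac15$.

The modulo map is $\mathrm{mod}(t)=s(t)+\mathrm i\,s(t-\pi/2)$, where $s$ is the periodic extension of $t/\pi-1$ from $[0,2\pi)$. For $\ell\ne0$, its coefficients are
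$$F_\ell=\frac{\mathrm i}{\pi\ell}\big(1+\mathrm i^{1-\ell}\big).$$
Thus $F_{-1}=0$ and $F_2\ne0$, so $\kappa=2$.

## Appendix B: Proof of Lemma 5

Rescale $\mathcal K$ to the unit cube. Along each coordinate, an entry of $v$ has the form $G(t)=\sum_{k=1}^Mz_ke^{\gamma_kt}$, with $M$ and the $|\gamma_k|$ bounded. We use two facts about such sums.

First, $\sup_{[0,1]}|G'|\le C\sup_{[0,1]}|G|$. Indeed, $G$ solves a monic linear differential equation of order $M$ with bounded constant coefficients. Normalize its initial data to unit norm. By compactness, $\sup|G|$ is then bounded below and $\sup|G'|$ is bounded above.

Second, the Turán–Nazarov inequality [14] states that, for every measurable $\mathcal S\subset[0,1]$ of positive measure,
$$\sup_{[0,1]}|G|\le e^{\max_k|\Re\gamma_k|}\,(C/|\mathcal S|)^{M-1}\sup_{\mathcal S}|G|.$$
Hence, for any $\eta>0$, we have $|G|\ge c_\eta\sup|G|$ outside a set of measure $\eta$.

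Take the entry of $v$ with the largest supremum, and reveal the coordinates of $t^*$ one at a time. At each step, apply the second fact to the line through a maximizer over the unrevealed coordinates. The supremum over the remaining coordinates drops by at most a factor $c_\eta$, except with probability $2\eta$. For $\eta$ small, we get $\|v(t^*)\|\ge c\sup_{\mathcal K}\|v\|$ with probability at least $\frac12$. The first fact then gives the claimed Lipschitz bound. ∎
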